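\documentclass[11pt,a4paper,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\vect}[1]{\boldsymbol{\mathrm{#1}}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\p}{\vect{u}}
\newcommand{\dd}{\vect{d}}
\newcommand{\va}{\vect{a}}
\newcommand{\vb}{\vect{b}}
\newcommand{\vz}{\vect{z}}
\newcommand{\err}{\boldsymbol{\epsilon}}
\newcommand{\lmin}{l_{\min}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}

\title{A Short Proof of the Gradient-Error Bound for Linear Interpolation of Noisy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we simplify the proof of the bound of Marchetti and Bonvin on the total error of a simplex gradient computed from noisy data. The bound is the sum of a truncation term and a noise term, and the difficulty lies in the second. The existing proof solves a convex maximization problem and then computes a common normal to two affine subspaces. We avoid both steps by writing the noise error as a combination of the sample points and separating the coefficients by sign. The noise bound and its sharpness then follow from one chain of inequalities each. The proof is self-contained, keeps all constants, and does not require second derivatives.
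\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Many derivative-free optimization methods replace the gradient of a function of $n_u$ variables by the \emph{simplex gradient}, which is the gradient of the affine function matching $n_u+1$ measured values \cite{Conn:2009}. Its error has one part caused by the curvature of the function (truncation) and one part caused by measurement noise.

The standard truncation estimate is Theorem~2.11 of Conn et al.\ \cite{Conn:2009}. For bounded noise, Berahas et al.\ \cite{Berahas:2022} give an estimate based on the conditioning of the sample set. The exact worst case, called the \emph{l-min bound}, was found by Marchetti et al.\ \cite{Marchetti:2010}, who sketched a proof. Marchetti and Bonvin \cite{MB:2025} prove it in detail (their Theorem~6), sharpen the truncation estimate to the \emph{square column bound} (their Theorem~4), and add the two to bound the total error (their Theorem~7). We regard this total bound, together with its two components and the sharpness of the noise term, as the main theorem of \cite{MB:2025}. That paper also proves a \emph{radial bound} for orthogonal sampling directions (its Theorem~3).

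The l-min bound has close relatives in convex geometry, since it amounts to a formula for the width of a simplex \cite{Alexander:1977,HarPeled:2023}. The closest ones we know concern the facial distance of a polytope. Pe\~na and Rodr\'iguez \cite{Pena:2015} use linear programming duality to obtain a chord of prescribed direction that joins a face to the convex hull of the other vertices. Gutman and Pe\~na \cite{Gutman:2018} express the facial distance through $\ell_1$ distances between vectors of convex weights.

In this paper, we prove all four results of \cite{MB:2025} listed above from first principles. The contribution is the proof of the l-min bound, in which we write down explicitly a chord that is parallel to the noise error and joins two complementary faces. The chord comes from separating coefficients by sign, a device borrowed from the classical proof of Radon's theorem \cite{Radon:1921}. For the square column bound, we observe that the argument of \cite{Conn:2009} already suffices, and we claim no new idea there.

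Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:bounds} contains the proofs. Section~\ref{sec:comparison} compares them with the earlier ones, and Section~\ref{sec:conclusions} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Vectors carry the Euclidean norm and matrices the spectral norm. For a sample set $\mathcal{U}=\{\p_0,\dots,\p_{n_u}\}\subset\mathbb{R}^{n_u}$, we write $\dd_j=\p_j-\p_0$ and
\begin{align*}
& \vect{U}=[\dd_1,\ \dots,\ \dd_{n_u}], \qquad
\vect{q}=\bigl[\|\dd_1\|^2,\ \dots,\ \|\dd_{n_u}\|^2\bigr]\T .
\end{align*}
The measured value of $f$ at $\p_j$ is $\tilde f(\p_j)=f(\p_j)+v_j$.

\subsection{Assumptions and Definitions}

\begin{Assumption}[Bounded Noise]\label{as:noise}
$|v_j|\le\delta$ for $j=0,\dots,n_u$.
\end{Assumption}

\begin{Assumption}[Lipschitz Gradient]\label{as:lip}
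On a convex set $\mathcal{Q}\supset\mathcal{U}$, the function $f$ is differentiable and $\|\nabla f(\p)-\nabla f(\p')\|\le L\|\p-\p'\|$.
\end{Assumption}

\begin{Assumption}[Poisedness]\label{as:poised}
The matrix $\vect{U}$ is invertible.
\end{Assumption}

Unlike \cite{MB:2025}, we do not assume that $f$ is twice differentiable.

\begin{Definition}[Shortest Distance between Complement Affine Subspaces]\label{def:lmin}
The number $\lmin$ is the minimum of $\|\va-\vb\|$ over all partitions of $\mathcal{U}$ into nonempty sets $\mathcal{U}_A$ and $\mathcal{U}_C$, all $\va$ in the affine hull of $\mathcal{U}_A$, and all $\vb$ in the affine hull of $\mathcal{U}_C$.
\end{Definition}

The minimum exists because there are finitely many partitions and the distance between two affine subspaces is attained. It is positive under Assumption~\ref{as:poised}, since disjoint subsets of an affinely independent set have disjoint affine hulls.

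\subsection{Linear Interpolation Model}

Under Assumption~\ref{as:poised}, any values prescribed on $\mathcal{U}$ are matched by exactly one affine function. Let $\vect{g}$, $\vect{g}_t$ and $\err_n$ be the gradients of the affine functions that match the values $\tilde f(\p_j)$, $f(\p_j)$ and $v_j$, respectively. By linearity, $\vect{g}=\vect{g}_t+\err_n$, so that
\begin{align}
& \vect{g}-\nabla f(\p_0)=\err_t+\err_n, \qquad \text{with}\quad \err_t:=\vect{g}_t-\nabla f(\p_0). \label{eq:split}
\end{align}
Here, $\vect{g}$ is the simplex gradient, $\err_t$ the truncation error, and $\err_n$ the noise error.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gradient-Error Bounds}
\label{sec:bounds}

We treat the two terms of \eqref{eq:split} in turn. The main theorem is Theorem~\ref{th:total}, and its proof uses only Theorems~\ref{th:col} and~\ref{th:lmin}.

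\subsection{Gradient Error due to Truncation}

\subsubsection{The Square Column Bound}

\begin{Theorem}\label{th:col}
Under Assumptions~\ref{as:lip} and~\ref{as:poised},
\begin{align*}
& \|\err_t\|\le T_c:=\frac{L}{2}\,\|\vect{q}\|\,\|\vect{U}^{-1}\| .
\end{align*}
\end{Theorem}

\begin{proof}
Since $\vect{g}_t\T\dd_j=f(\p_j)-f(\p_0)$, we have
\begin{align}
& |\err_t\T\dd_j|
=\Bigl|\int_0^1\bigl(\nabla f(\p_0+\tau\dd_j)-\nabla f(\p_0)\bigr)\T\dd_j\,d\tau\Bigr|
\le\frac{L}{2}\|\dd_j\|^2 . \label{eq:edge}
\end{align}
Hence $\|\err_t\|\le\|\err_t\T\vect{U}\|\,\|\vect{U}^{-1}\|\le T_c$.
\end{proof}

\subsubsection{The Radial Bound}

\begin{Theorem}\label{th:radial}
Under Assumptions~\ref{as:lip} and~\ref{as:poised}, exactly one sphere passes through the sample points, and its radius is $r=\frac12\|\vect{q}\T\vect{U}^{-1}\|$. If the vectors $\dd_j$ are pairwise orthogonal, then $\|\err_t\|\le Lr$.
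\end{Theorem}

\begin{proof}
A point $\p_0+\vz$ is equidistant from the sample points if and only if $\|\dd_j-\vz\|=\|\vz\|$, that is, $2\vz\T\dd_j=\|\dd_j\|^2$, for all $j$. The unique solution is $\vz\T=\frac12\vect{q}\T\vect{U}^{-1}$, and $r=\|\vz\|$. Inequality \eqref{eq:edge} now reads
\begin{align}
& |\err_t\T\dd_j|\le L\,\vz\T\dd_j, \qquad j=1,\dots,n_u. \label{eq:dom}
\end{align}
If the vectors $\dd_j/\|\dd_j\|$ form an orthonormal basis, each coordinate of $\err_t$ in this basis is bounded in absolute value by that of $L\vz$. Thus $\|\err_t\|\le Lr$.
\end{proof}

\begin{Remark}[Obtuse angles]\label{rmk:obtuse}
The radial bound holds under the weaker condition $\dd_i\T\dd_j\le0$ for all $i\ne j$. Write $\err_t=\sum_j c_j\dd_j$ and put $\vect{w}=\sum_j|c_j|\dd_j$. Then
$\|\vect{w}\|^2-\|\err_t\|^2=\sum_{i\ne j}(|c_ic_j|-c_ic_j)\,\dd_i\T\dd_j\le0$, and \eqref{eq:dom} gives
\begin{align*}
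& \|\err_t\|^2=\sum_j c_j\,\err_t\T\dd_j\le L\,\vz\T\vect{w}\le Lr\|\err_t\| .
\end{align*}
The bound is attained by $f(\p)=\frac L2\|\p-\p_0\|^2$, for which $\err_t=L\vz$.
\end{Remark}

\subsection{Gradient Error due to Measurement Noise}

\begin{Theorem}\label{th:lmin}
Under Assumptions~\ref{as:noise} and~\ref{as:poised},
\begin{align*}
& \|\err_n\|\le\frac{2\delta}{\lmin},
\end{align*}
and equality holds for some choice of $v_0,\dots,v_{n_u}\in[-\delta,\delta]$.
\end{Theorem}

\begin{proof}
Let $\phi$ be the affine function with $\phi(\p_j)=v_j$, whose gradient is $\err_n$. To prove the inequality, we may suppose that $\err_n\ne\vect{0}$. The vectors $\p_j-\p_0$ span $\mathbb{R}^{n_u}$, so $\err_n=\sum_{j=0}^{n_u}c_j\p_j$ with $\sum_{j=0}^{n_u}c_j=0$. Let $s>0$ be the sum of the positive $c_j$. Then
\begin{align*}
& \va=\sum_{c_j>0}\frac{c_j}{s}\,\p_j \qquad\text{and}\qquad
\vb=\sum_{c_j\le0}\frac{-c_j}{s}\,\p_j
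\end{align*}
are convex combinations of complementary subsets of $\mathcal{U}$. Therefore $\|\va-\vb\|\ge\lmin$, and $\phi(\va),\phi(\vb)\in[-\delta,\delta]$. Since $\va-\vb=\err_n/s$,
\begin{align}
& \|\err_n\|\,\lmin\le\|\err_n\|\,\|\va-\vb\|=\err_n\T(\va-\vb)=\phi(\va)-\phi(\vb)\le2\delta . \label{eq:upper}
\end{align}

For equality, take instead $\mathcal{U}_A$, $\mathcal{U}_C$, $\va$ and $\vb$ attaining the minimum in Definition~\ref{def:lmin}, and let the noise be $\delta$ on $\mathcal{U}_A$ and $-\delta$ on $\mathcal{U}_C$. Being affine, $\phi$ keeps these values on the two affine hulls, so
\begin{align}
& 2\delta=\phi(\va)-\phi(\vb)=\err_n\T(\va-\vb)\le\|\err_n\|\,\lmin , \label{eq:lower}
\end{align}
which is the reverse inequality.
\end{proof}

\subsection{Total Gradient Error}

Let $T_c(\p_k)$ be the square column bound computed with $\p_k$ as the reference point, so that $T_c(\p_0)=T_c$.

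\begin{Theorem}\label{th:total}
Under Assumptions~\ref{as:noise}, \ref{as:lip} and~\ref{as:poised},
\begin{align*}
& \|\vect{g}-\nabla f(\p_k)\|\le T_c(\p_k)+\frac{2\delta}{\lmin}, \qquad k=0,\dots,n_u .
\end{align*}
\end{Theorem}

\begin{proof}
Relabeling the sample points affects neither the assumptions, nor $\vect{g}$, nor $\lmin$, so we may take $k=0$. Apply the triangle inequality to \eqref{eq:split}, and use Theorems~\ref{th:col} and~\ref{th:lmin}.
\end{proof}

\begin{Remark}[Reference point]
Theorem~7 of \cite{MB:2025} is introduced as a bound at $\p_0$, while its formula shows a general vertex. Theorem~\ref{th:total} covers every vertex. The truncation term must be computed at the vertex where the error is measured: in Example~2 of \cite{MB:2025}, which has no noise, the error at $\p_1$ is $\sqrt{40}$ and exceeds $T_c(\p_0)=37/6$.
\end{Remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
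\section{Comparison of the Proofs}
\label{sec:comparison}

The only detailed proof of the total bound that we know is the one in \cite{MB:2025}. Its noise part has four steps:
\begin{enumerate}
\item The worst case is written as the maximum of a positive definite quadratic form over a box.
\item A theorem of convex analysis places the maximum at a corner, which defines a partition of $\mathcal{U}$.
\item The interpolation system is rewritten in a basis adapted to that partition, to show that $\err_n$ is normal to both affine hulls.
\item A rank count and a formula for the distance along the common normal, given in an appendix, yield $\|\err_n\|$.
\end{enumerate}
None of these steps occurs above. Inequality \eqref{eq:upper} applies directly to every noise vector, so no maximizer has to be located. Inequality \eqref{eq:lower} needs only Cauchy--Schwarz, so no normal has to be found. The direct argument also avoids a flaw in the first step, shown in the next example.

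\begin{Example}[The box of noise differences]
In \cite{MB:2025}, the constraints $|v_j|\le\delta$ are replaced by $|x_j|\le2\delta$, where $x_j=v_j-v_0$. This can increase the maximum. Take $\p_0=[0,\ 0]\T$, $\p_1=[2,\ 1]\T$ and $\p_2=[2,\ -1]\T$. The smallest altitude of this triangle is $\lmin=4/\sqrt5$, so the worst-case error is $\sqrt5\,\delta/2$. The corner $(x_1,x_2)=(2\delta,-2\delta)$ gives the larger value $2\delta$, but it requires $v_1-v_2=4\delta$, which is inadmissible for $\delta>0$. The argument of \cite{MB:2025} can be repaired by maximizing over the original variables $v_j$, after which Steps~2--4 remain.
\end{Example}

Passing through the geometric results mentioned in Section~\ref{sec:intro} would bring back an optimization step. Proposition~1 of \cite{Pena:2015}, which covers all polytopes, relies on duality and complementary slackness. The elementary width computation in \cite{HarPeled:2023} treats only the regular simplex, and it proceeds by pushing coordinates to their extreme values, much as in Step~2.

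For the truncation part, \cite{MB:2025} uses a second-order Taylor expansion, the diagonalization of $n_u$ Hessians, and a cited theorem relating their eigenvalues to $L$. All three are replaced by \eqref{eq:edge}. The resulting proof of Theorem~\ref{th:col} is that of \cite{Conn:2009}, without the step that bounds every $\|\dd_j\|$ by the largest one. Theorem~\ref{th:radial} uses the same coordinatewise comparison as \cite{MB:2025}, shortened by introducing the center of the sphere first.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:conclusions}

We have proved the total gradient-error bound of Marchetti and Bonvin, including the sharpness of its noise term, with the same constants and under a weaker smoothness assumption. The truncation error is controlled by integrating along the edges at the reference point. The noise error is controlled by comparing the interpolated noise at the two ends of one explicit chord. The edge estimate also gives the radial bound, and extends it to sampling directions that meet at right or obtuse angles.

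%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
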